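\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\diff}{\mathtt{diff}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\TP}{\mathcal T_{\mathtt{parse}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\first}{\operatorname{first}}
\newcommand{\last}{\operatorname{last}}

\title{Quantifier-free Interpolants for Word Equations\\
in a Decidable Extension of the Theory of Strings}
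\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interpolation-based model checking needs a language that contains
interpolants, is closed under Boolean operations, and has a decidable
satisfiability problem. For arrays, Bruttomesso, Ghilardi and Ranise
obtained such a language by adding the Skolem function $\diff$. We obtain
one for strings, that is, for finite arrays with concatenation.

Fix a finite alphabet with at least two letters and finitely many regular
languages. A string formula is a Boolean combination of word equations and
memberships in these languages. We expand the free monoid by computable
predicates so that:
\begin{enumerate}[(1)]
\item satisfiability of quantifier-free formulae, including the new
  predicates, is decidable; and
\item for every unsatisfiable pair, sequence or tree of string formulae,
  one can compute quantifier-free interpolants in the expanded language.
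\end{enumerate}
The same holds for sequences of natural numbers with Presburger constraints
on their elements. We also show that Skolemizing true $\forall\exists$
sentences, which suffices for arrays, does not suffice for strings. In (2)
the given formulae do not contain the new predicates; we do not prove that
the expanded language is closed under interpolation.
\end{abstract}

\section{Introduction}

An interpolant for an unsatisfiable conjunction $A\wedge B$ is a formula on
the common variables that follows from $A$ and contradicts $B$. Since the
work of McMillan~\cite{McM03}, model checkers have built candidate
invariants out of interpolants. A candidate must then be tested for
inductiveness, and in that test it occurs both positively and negatively.
Interpolants should therefore lie in a decidable language that is closed
under negation. This is the main reason for wanting them quantifier-free.

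The extensional theory of arrays lacks quantifier-free
interpolants~\cite{KMZ06}. Bruttomesso, Ghilardi and Ranise~\cite{BGR12}
showed that Skolemizing the extensionality axiom supplies them and keeps
satisfiability decidable. Their function $\diff$ names the finitely many
positions of the shared arrays on which a conflict between $A$ and $B$ can
depend.

We consider finite arrays that can be concatenated. Their constraints are
word equations, whose satisfiability is decidable~\cite{Mak77}, also in the
presence of regular constraints~\cite{Sch90}. A conflict can now involve
unboundedly many positions. Consider
\begin{equation}\label{eq:example}
 A\equiv (y=u\,x\,v),\qquad B\equiv (x=u'\,y\,v'\wedge v'\neq\eps).
\end{equation}
Three ways of providing interpolants suggest themselves, and each of them
fails.
\begin{itemize}
\item One can Skolemize true $\forall\exists$ sentences, as for arrays. The
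  pair~\eqref{eq:example} then still has no quantifier-free interpolant
  (Proposition~\ref{prop:skolem}).
\item One can add the obvious interpolant $|x|\le|y|$ to the language. Word
  equations with length equalities have recently been shown
  undecidable~\cite{Len1,Len2}.
\item One can add a predicate for every existential formula. Entailment is
  then undecidable, because the positive $\forall\exists$ theory of a free
  semigroup is undecidable~\cite{Dur95}.
\end{itemize}
The question is thus whether \emph{any} decidable language, closed under
Boolean operations and interpreted over actual strings, contains
interpolants for all word equations. We show that one does.

\subsection{Contributions}

The main result is Theorem~\ref{thm:main}. Given an alphabet and a fixed
finite family of regular constraints, it provides an expansion of the free
monoid whose quantifier-free satisfiability problem is decidable. It also
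provides an algorithm that computes interpolants in this expansion for
quantifier-free formulae of the original language. The equations may have
any shape. The algorithm computes sequence and tree interpolants as well,
which are the forms used for program paths and recursion-free Horn
clauses~\cite{RHK13,Rum26}. We know of no earlier complete interpolation
procedure for word equations with a decidable, Boolean-closed target
language.

The role of $\diff$ is taken by an underspecified hierarchical parse of all
words. Each new predicate is a deterministic automaton that descends the
parse of its arguments while holding a bounded number of nodes. The proof
has three main steps.
\begin{enumerate}[(1)]
\item Every string formula can be checked by a nondeterministic automaton
  of this kind. The check remains sound on arbitrary layered grammars,
  which we call diagrams.
\item It is decidable whether an automaton accepts some genuine parse. This
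  gives the solver.
\item Two automata that are inconsistent on diagrams are separated by a
  deterministic automaton. This gives the interpolants. The construction is
  a subset construction in which every large sunflower of configurations is
  replaced by its kernel.
\end{enumerate}

The result is weaker than the theorem for arrays in one respect. We do not
prove that formulae which already contain the new predicates always have
interpolants. We also make no claim about complexity.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes terminology. Section~\ref{sec:strings}
states the main theorem, shows that Skolemization fails, and reduces the
theorem to a convenient class of alphabets. Section~\ref{sec:automata}
introduces diagrams, automata and the new predicates. The solver is in
Section~\ref{sec:solver} and the interpolation algorithm in
Section~\ref{sec:interpolation}. Section~\ref{sec:related} discusses earlier
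work and concludes.

\section{Formal preliminaries}\label{sec:prelim}

\subsection{Theories and interpolants}

A \emph{theory} is a class of structures for one signature; it may consist
of a single structure. Satisfiability and entailment modulo a theory refer
to the structures in the class.

A \emph{tree problem} is a finite rooted tree whose vertices $v$ carry
quantifier-free formulae $A_v$ with unsatisfiable conjunction. Let
$\bar y_v$ list the variables that occur both in the subtree rooted at $v$
and outside it. A \emph{tree interpolant} is a family of formulae
$I_v(\bar y_v)$, with $\bot$ at the root, such that for every $v$
\[
 A_v\wedge\bigwedge_{w\text{ child of }v} I_w\ \models\ I_v .
\]
A path gives a sequence interpolant, and a path with two vertices gives an
ordinary interpolant.

\subsection{Some results from logic and combinatorics}

Besides the decidability of Presburger arithmetic, the proofs use two
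published results.

\begin{theorem}[\cite{Don70,TW68}]\label{thm:wsks}
The monadic second-order theory of the tree $\{0,1,2\}^*$ with its three
successor functions, with set quantifiers ranging over finite sets, is
decidable.
\end{theorem}

\begin{theorem}[Sunflower lemma \cite{ER60}]\label{thm:sunflower}
Let $s\ge2$. Every family of more than $t!\,(s-1)^t$ distinct sets of size
$t$ contains $s$ sets whose pairwise intersections all coincide.
\end{theorem}

\section{Theories of Strings and Quantifier-free Interpolation}
\label{sec:strings}

The proof passes through infinite alphabets even when the given one is
finite, so we allow them from the start.

\begin{definition}
A \emph{coloured alphabet} $(\Gamma,\mu)$ consists of a set
$\Gamma\subseteq\mathbb N^d$ with at least two elements and a morphism
$\mu:\Gamma^*\to M$ into a finite monoid. Each set
$\Gamma\cap\mu^{-1}(m)$ must be given by a Presburger formula. We call
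$\mu(w)$ the \emph{colour} of $w$.

The structure $\cS=\cS(\Gamma,\mu)$ has universe $\Gamma^*$. It has
concatenation, constants for $\eps$ and the letters, and a predicate
$\mu(x)=m$ for each $m\in M$. For each Presburger formula $\theta$ about $n$
letters it also has a predicate $\theta^\sharp(x_1,\dots,x_n)$, which says
that the $x_i$ are single letters satisfying $\theta$. A \emph{string
formula} is a quantifier-free formula of this signature.
\end{definition}

Finitely many regular languages over a finite alphabet are always
recognized by one morphism $\mu$. String formulae then include all Boolean
combinations of word equations and memberships in those languages. For
$\Gamma=\mathbb N$ we obtain sequences of numbers with arithmetic on their
elements.

\begin{theorem}\label{thm:main}
For every coloured alphabet $(\Gamma,\mu)$ there is an expansion $\cS^+$ of
$\cS(\Gamma,\mu)$, by a recursive set of predicate symbols, with the
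following properties.
\begin{enumerate}[\rm(i)]
\item Satisfiability in $\cS^+$ of quantifier-free formulae of the expanded
  signature is decidable.
\item For every tree problem labelled by string formulae, one can compute a
  tree interpolant modulo $\cS^+$ in which each non-root $I_v$ is a single
  atom $P_v(\bar y_v)$.
\end{enumerate}
\end{theorem}

Every word is the value of a ground term, so (i) implies that the new
predicates are uniformly computable. The proof is completed in
Section~\ref{subsec:isolver}.

A \emph{flat atom} has the form $x=yz$, $\mu(x)=m$ or
$\theta^\sharp(\bar x)$, with variables as arguments.

\begin{lemma}\label{lem:positive}
Every string formula is effectively equivalent to an existentially
quantified positive Boolean combination of flat atoms.
\end{lemma}

\begin{proof}
Push negations to the atoms and name all subterms by new variables. Below,
$a,b$ are new variables constrained to be letters, and $t,t',t''$ are new
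variables. Replace $x\ne y$ by
\[
 x=yat\ \vee\ y=xat\ \vee\
 \bigl(x=tat'\wedge y=tbt''\wedge(a\neq b)^\sharp\bigr).
\]
Replace $\neg\theta^\sharp(\bar x)$ by
$(\neg\theta)^\sharp(\bar x)\vee\bigvee_i(x_i=\eps\vee x_i=abt)$, and
$\mu(x)\neq m$ by a disjunction over the other colours. Then flatten again.
Here $x=\eps$ becomes $x=xx$, an equation $x=y$ becomes $x=yt\wedge t=tt$,
and letter constants are expressed by atoms $\theta^\sharp$.
\end{proof}

\subsection{Skolemization is not enough}

The following proposition is not needed for Theorem~\ref{thm:main}. It
explains why the method of~\cite{BGR12} has to be replaced. Its proof uses a
replacement argument of the kind developed in~\cite{KMP00}.

\begin{proposition}\label{prop:skolem}
Let $\Phi$ be any set of sentences $\forall\bar x\exists\bar z\,\psi$ true
in $\cS$, where $\psi$ is a string formula. Let $T$ be the class of all
expansions of $\cS$ by Skolem functions for $\Phi$. Then the
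pair~\eqref{eq:example} has no quantifier-free interpolant modulo $T$.
\end{proposition}

\begin{proof}
Suppose that $I(x,y)$ is one. For each Skolem subterm of $I$, introduce
variables for the whole tuple $\bar z$ of witnesses at its arguments.
Replace the subterms by these variables. Let $C_\top$ (resp.\ $C_\bot$) be
the string formula saying that the witnesses satisfy their matrices, that
equal arguments of the same sentence have equal witnesses, and that $I$ is
true (resp.\ false). Every pair $x,y$ extends to a solution of $C_\top$ or
of $C_\bot$. Every such solution extends to a structure in $T$. Hence
$C_\top\wedge B$ and $C_\bot\wedge A$ are unsatisfiable. Put $C_\top$ and
$C_\bot$ in the form of Lemma~\ref{lem:positive}, each with at most $n$
concatenation atoms.

Take distinct letters $a,b$ and let $t_i=a(ab)^ib$ for $i\geq1$. In $t_i$,
the factor $aa$ occurs only at the start and $bb$ only at the end. So
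distinct occurrences of these words never overlap. Infinitely many $t_i$
have the same colour $m$; choose $j\ge 1$ with $m^j$ idempotent. Form words
$r_0,\dots,r_{2n+1}$, each a product of $j$ of these $t_i$, using no $t_i$
twice. All $r_i$ have colour $m^j$, and distinct occurrences of them never
overlap. Put $x=r_0\cdots r_n$ and $y=r_{n+1}\cdots r_{2n+1}$.

Suppose that $x,y$ extend to a solution of $C_\bot$. In each true atom
$z=z'z''$, at most one occurrence of a word $r_i$ crosses the boundary
between $z'$ and $z''$. So some $r_i$ with $i>n$ crosses none of these
boundaries. Replace each occurrence of $r_i$, in the value of every
variable, by $r_ixr_i$. This preserves the true concatenation atoms, all
colours, all one-letter values, and $x$. We obtain a solution of $C_\bot$ in
which $x$ is a factor of $y$, a contradiction. If $x,y$ extend to a solution
of $C_\top$, replace a suitable $r_i$ with $i\le n$ by $r_iyr_i$. This gives
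a solution of $C_\top\wedge B$.
\end{proof}

\subsection{Reduction to rich alphabets}

A letter is \emph{poor} if only finitely many letters have its colour. There
are finitely many poor letters, and they can be computed. An alphabet
without poor letters is \emph{rich}.

We remove poor letters by Lazard elimination (see~\cite{Reu93}). To
\emph{eliminate} $e\in\Gamma$ is to pass to the coloured alphabet
\[
 \Gamma'=(\Gamma\setminus\{e\})\times\mathbb N,\qquad
 \mu'(c,j)=\mu(ce^j).
\]
The letter $(c,j)$ stands for the word $ce^j$. The colour classes are
Presburger definable because the powers of $\mu(e)$ are eventually periodic.

\begin{lemma}\label{lem:transfer}
If Theorem~\ref{thm:main} holds for $(\Gamma',\mu')$, then it holds for
$(\Gamma,\mu)$.
\end{lemma}

\begin{proof}
Each $w\in\Gamma^*$ is uniquely of the form $e^iU$ with $U\in\Gamma'^*$. Put
$\kappa(w)=(i,U)$, where $i$ is represented by the letter $(c_0,i)$ for a
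fixed $c_0\neq e$. Then $\kappa$ is a bijection onto a set of pairs defined
by a string formula over $\Gamma'$. Concatenation becomes
\[
 (i,\eps)(j,V)=(i+j,V),\qquad
 \bigl(i,U(c,l)\bigr)(j,V)=\bigl(i,U(c,l+j)V\bigr).
\]
The colour of $w$ is $\mu(e)^i\mu'(U)$. The letter $e$ has code $(1,\eps)$,
and a letter $c\ne e$ has code $(0,(c,0))$. So flat atoms translate into
existential formulae about codes. By Lemma~\ref{lem:positive}, all string
formulae do.

For each new predicate $P'$ of even arity over $\Gamma'$, define $P(\bar w)$
to mean $P'(\kappa(\bar w))$. Quantifier-free formulae with these predicates
translate into existential formulae over $\Gamma'$, which gives (i). For
(ii), translate each $A_v$, including the condition that its pairs of
variables are codes, and use auxiliary variables private to $v$. If the
atoms $P'_v$ form a tree interpolant for the translated problem, then the
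atoms $P_v$ form one for the given problem.
\end{proof}

\begin{lemma}\label{lem:rich}
Every coloured alphabet can effectively be made rich by finitely many
eliminations.
\end{lemma}

\begin{proof}
Write $m\preceq m'$ if $m\in m'M$. Call $m$ \emph{cyclic} if $m^{j+1}=m$ for
some $j\ge1$. We use three facts.
\begin{enumerate}[(a)]
\item If $m\preceq m^2$, then $m$ is cyclic. Indeed, $m=m^2t$ gives
  $m=m^{j+1}t^j$ for all $j$. Choosing $m^j$ idempotent yields $m^jm=m$.
\item If $(c,j)$ is poor after eliminating $e$, then $c$ was poor.
  Otherwise infinitely many letters $(c',j)$ have the colour of $(c,j)$.
\item If $\mu(e)$ is cyclic and $j\ge1$, then $(c,j)$ is not poor, because
  infinitely many letters $(c,j')$ have its colour.
\end{enumerate}
Let $J$ be the set of all $m$ such that $m\preceq\mu(c)$ for some poor
letter $c$. By (b), this set cannot grow under eliminations. It suffices to
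make it smaller when it is nonempty. Fix the current $J$, and let $R$ be a
maximal equivalence class of the preorder $\preceq$ in $J$.

First eliminate poor letters of cyclic colour for as long as there are any.
By (b) and (c), each step lowers the number of poor letters. Afterwards no
poor letter with colour in $R$ has a cyclic colour.

Next eliminate a poor letter $e$ with colour in $R$, if there is one.
Suppose that $(c,j)$ is poor and has colour in $R$. Then $c$ was poor, and
$\mu(c)\in R$ by maximality. If $j\ge1$, then $\mu(e)\preceq\mu(c)$ gives
$\mu(c)\preceq\mu(ce^j)\preceq\mu(c)^2$. By (a), $\mu(c)$ would be cyclic,
which has been excluded. So $j=0$. Thus there are now fewer poor letters
with colour in $R$, and their colours are still not cyclic. Repeat this step
until none is left. By maximality, the new set $J$ is disjoint from $R$.
\end{proof}

\emph{From now on $(\Gamma,\mu)$ is rich.} Replacing $M$ by the image of
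$\mu$, we also assume that $\mu$ is onto.

\section{Diagrams, Automata and Parses}\label{sec:automata}

\subsection{Hills}

Let $c_1\cdots c_n$ be a word over a linearly ordered set. A position $i$
with $1<i<n$ is a \emph{valley} if $c_{i-1}>c_i\le c_{i+1}$. Two valleys are
never adjacent. A \emph{hill} is a word without valleys, possibly empty.
Equivalently, it is a weakly increasing word followed by a strictly
decreasing word. Factors of hills are hills. A hill \emph{rises} if it has
at least two letters and its first letter is at most its second.

Cutting a word before each valley gives its \emph{hill factorization}. The
empty word has no factors.

\begin{lemma}\label{lem:fit}
Nonempty hills $h_1,\dots,h_r$ form the hill factorization of
$h_1\cdots h_r$ iff, for every $j<r$, the hill $h_{j+1}$ rises and
$\last(h_j)>\first(h_{j+1})$.
\end{lemma}

\begin{proof}
The condition is necessary because a valley is neither the last position nor
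followed by a valley. Conversely, it makes the first position of each
$h_{j+1}$ a valley. Interior positions of the $h_j$ are not valleys. The
last position of $h_j$ is not one either, since it ends the word or is
followed by a smaller letter.
\end{proof}

A \emph{coloured order} is a linear order with a map $\mu$ to $M$, which we
extend multiplicatively to words. Let $Q$ be a countable dense coloured
order without endpoints in which every colour is dense. Let $\cH$ be the
structure whose elements are the hills over $Q$. Its relations are all
equations $x_1\cdots x_r=y_1\cdots y_s$ between words, the order on
one-letter hills, and the relations $\mu(x)=m$. An \emph{$\cH$-formula} is a
first-order formula of this structure. Such formulae can say that a hill has
a given length, that a letter occurs in it, and which letters are its first,
second and last.

\begin{lemma}\label{lem:hills}
The first-order theory of $\cH$ is decidable.
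\end{lemma}

\begin{proof}
We interpret it in the theory of Theorem~\ref{thm:wsks}. Take
$Q=\{0,1\}^*$ with the infix order, and colour its elements by their length
modulo $|M|$. A weakly increasing or strictly decreasing word is determined
by its direction and its multiplicity function $f:Q\to\mathbb N$. Code $f$
by the finite set of tree nodes
\[
 \{\,c\,2^{i+1} : c\in Q,\ \text{bit $i$ of $f(c)$ is }1\,\},
\]
where $2^{i+1}$ is a string of $2$'s. Represent a hill by a pair of such
monotone words.

The order, the colours and pointwise addition are definable. So is
concatenation within one direction: $u=u'u''$ holds iff the multiplicities
add up and every letter of $u'$ is $\le$ (resp.\ $>$) every letter of $u''$.
Two monotone words are equal iff their multiplicities agree and, when their
directions differ, their length is at most one. An equation between a
product of $r$ monotone words and a product of $s$ monotone words holds iff
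both products can be refined to the same sequence of $r+s$ possibly empty
pieces. There are finitely many ways to group the pieces, so this is
definable.

Finally, $\mu(c)^{f(c)}$ is determined by $\mu(c)$ and by comparisons and
congruences of $f(c)$ with fixed numbers. These are definable from binary
notation. The colour of a monotone word is defined by guessing the partial
products along the finite support of $f$.
\end{proof}

Every finite coloured order $N$ embeds in $Q$, and any two embeddings differ
by an automorphism of $Q$. An $\cH$-formula therefore has a definite truth
value on hills over $N$. This value depends only on the hills and on the
order and colours of the letters occurring in them. Quantifiers range, in
effect, over hills over finite extensions of $N$.

\subsection{Diagrams and automata}

Let $\Lambda$ be the disjoint union of $\Gamma$ and $M$. Its elements are
called \emph{labels}. A letter has itself as value. A label $m\in M$ has as
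value a fixed word of colour $m$. The colour of a label is that of its
value. A \emph{$\Lambda$-formula} is a first-order formula over $\Lambda$
that uses the Presburger relations on $\Gamma$ and constants for the
elements of $M$. Truth of $\Lambda$-sentences is decidable.

\begin{definition}
A \emph{diagram} $G$ of height $L$ consists of finite coloured orders
$N_0,\dots,N_L$, whose elements are \emph{nodes}, and a map $\rho$. An
\emph{$\ell$-content} is a label if $\ell=0$, and a hill over $N_{\ell-1}$
if $1\le\ell\le L+1$. The map $\rho$ gives each $g\in N_\ell$ an
$\ell$-content of the same colour as $g$. An \emph{input} is a diagram
together with a tuple of $(L+1)$-contents.
\end{definition}

Expanding contents down to labels gives every node, and every word over a
level, a value $\val(\cdot)\in\Gamma^*$ of the same colour. Distinct nodes
may have the same content. A diagram is \emph{extended} by inserting nodes
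into its levels while keeping all old contents. A node of any colour $m$ can
be inserted at any place: put below it a chain of new nodes that ends in the
label $m$.

\begin{definition}
An \emph{automaton} has finitely many states, each with an arity, and an
initial state. For states $q,q'$ it has an $\cH$-formula
$\delta_{qq'}(\bar x;\bar c)$, where the lengths of $\bar x$ and $\bar c$
are the arities of $q$ and $q'$. This formula must imply that the $c_j$ are
pairwise distinct letters, each occurring in some $x_i$. For each state $q$
it also has a $\Lambda$-formula $\varphi_q(\bar x)$.

The automaton \emph{accepts from $q$} a tuple $\bar r$ of $0$-contents if
$\varphi_q(\bar r)$ holds. It accepts from $q$ a tuple $\bar r$ of
$(\ell+1)$-contents if there are $q'$ and $\bar c$ in $N_\ell$ such that
$\delta_{qq'}(\bar r;\bar c)$ holds and $\rho(\bar c)$ is accepted from
$q'$. An input is accepted if it is accepted from the initial state.

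The automaton is \emph{deterministic} if for every $q$ and all hills
$\bar r$ exactly one pair $(q',\bar c)$ satisfies
$\delta_{qq'}(\bar r;\bar c)$.
\end{definition}

A run thus has one \emph{configuration} $(q_\ell,\bar c_\ell)$ at each level
$\ell=L,\dots,0$. We call the nodes in $\bar c_\ell$ its \emph{pebbles}. The
following observation will be used repeatedly.
\begin{quote}
$(*)$\quad Acceptance of $\ell$-contents from a state depends only on the
levels below $\ell$, and it is unaffected by extending the diagram.
\end{quote}

We name the arguments of an automaton by variables. By changing the initial
state we can permute or identify arguments and add unused ones. Automata are
effectively closed under disjunction and conjunction. For a conjunction, use
the union of the two sets of pebbles and record their roles in the state. A
deterministic automaton is complemented by negating the formulae
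$\varphi_q$. Determinism is decidable by Lemma~\ref{lem:hills}.

\subsection{The theory of parsed strings}

\begin{definition}
A \emph{schedule} $\sigma$ is a sequence of linearly ordered sets
$\Gamma_0,\Gamma_1,\dots$. Here $\Gamma_0=\Gamma$, and $\Gamma_{\ell+1}$ is
the set of nonempty hills over $\Gamma_\ell$. The orders are arbitrary,
except that one-letter hills are ordered as their letters are.

For $w\in\Gamma^*$ put $w^{(0)}=w$. Let $w^{(\ell+1)}$ be the hill
factorization of $w^{(\ell)}$, read as a word over $\Gamma_{\ell+1}$.
\end{definition}

Lexicographic orders give an example of a schedule. By Lemma~\ref{lem:fit},
$|w^{(\ell+1)}|\le\lceil|w^{(\ell)}|/2\rceil$. Hence for any tuple $\bar w$
and all large $L$, every $w_i^{(L)}$ has length at most one. For any $L$
with this property, the letters of the words $w_i^{(\ell)}$ with $\ell\le L$
form a diagram. The content of a node is the hill, or the letter of
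$\Gamma$, that the node is. Together with $\bar w^{(L)}$ this diagram is an
input with value $\bar w$. We call it the \emph{parse of $\bar w$ at height
$L$}.

\begin{definition}
For each deterministic automaton $\cD$ take a predicate symbol $P_\cD$.
Given a schedule $\sigma$, let $\cS_\sigma$ be the expansion of $\cS$ in
which $P_\cD(\bar w)$ holds iff $\cD$ accepts the parse of $\bar w$ at
height $j!$ for all sufficiently large $j$. The theory $\TP$ is the class of
all structures $\cS_\sigma$.
\end{definition}

The factorials only remove the dependence on the starting height, as the
next lemma shows.

\begin{lemma}\label{lem:period}
From a deterministic $\cD$ one can compute $p\ge1$ with the following
property. Suppose that all $w_i^{(L_0)}$ have length at most one and that
$L\ge L_0+p$ is a multiple of $p$. Then $P_\cD(\bar w)$ holds iff $\cD$
accepts the parse of $\bar w$ at height $L$.
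\end{lemma}

\begin{proof}
At a level $\ell\ge L_0$, identify a node with the set of indices $i$ for
which it equals $w_i^{(\ell)}$. The order and colours of these nodes do not
depend on $\ell$. So the first configuration $\gamma$ does not depend on
$L$, and the configuration at level $L_0$ is $f^{L-L_0}(\gamma)$ for a fixed
map $f$. This map acts on a set whose size is bounded by a number $C$
computable from $\cD$. For $p=C!$ we have $f^{t+p}=f^t$ whenever $t\ge p$.
Thus all the heights $L$ in the statement give the same answer, and they
include all large factorials.
\end{proof}

\subsection{Automata for string formulae}

The automata in the next lemma are complete on parses and sound on all
diagrams. The interpolation algorithm relies on this stronger soundness.

\begin{lemma}\label{lem:translation}
From a string formula $A(\bar y)$ one can compute an automaton
$\cA(\bar x,\bar y)$, where $\bar x$ are new variables, such that:
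\begin{enumerate}[\rm(a)]
\item if $\cA$ accepts an input, then the values of the arguments $\bar y$
  satisfy $A$;
\item if $A(\bar w)$ holds, then there are words $\bar u$ such that $\cA$
  accepts every parse of $(\bar u,\bar w)$, under every schedule.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:positive} it suffices to treat flat atoms. The atom
$\mu(x)=m$ is checked in the first transition. For $\theta^\sharp(\bar x)$,
the automaton follows its arguments downwards and checks that every hill it
meets has length one. At the end it checks that the labels are letters
satisfying $\theta$.

Consider an atom $w=uv$. The automaton holds three words $u',v',w'$ of
length at most four over the current level. It pebbles their letters and
stores their spellings in its state. In a transition it sees three words
$\hat u,\hat v,\hat w$. These are the arguments in the first transition, and
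later the expansions by $\rho$ of the three words held before. It chooses
new words $u',v',w'$ such that, for some hills $\alpha$ and $\beta$,
\begin{equation}\label{eq:concat}
 \hat u=\alpha u',\qquad \hat v=v'\beta,\qquad \hat w=\alpha w'\beta .
\end{equation}
It accepts if the three words held at level $0$ are empty.

By~\eqref{eq:concat}, $\val(w')=\val(u')\val(v')$ implies
$\val(\hat w)=\val(\hat u)\val(\hat v)$. Induction from level $0$ upwards
gives (a).

For (b), let $w=uv$. We construct decompositions
\[
 u^{(\ell)}=U_\ell u_\ell,\qquad v^{(\ell)}=v_\ell V_\ell,\qquad
 w^{(\ell)}=U_\ell w_\ell V_\ell,\qquad |u_\ell|,|v_\ell|,|w_\ell|\le4 .
\]
Start with $U_0=u$, $V_0=v$ and $u_0=v_0=w_0=\eps$. Given level $\ell$, let
$\alpha$ be the last factor in the hill factorization of $U_\ell$, and let
$U_{\ell+1}$ list the preceding factors. Let $\beta$ be the first factor of
$V_\ell$, and let $V_{\ell+1}$ list the following factors. If $U_\ell$ or
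$V_\ell$ is empty, both of its parts are empty. Let
$u_{\ell+1},v_{\ell+1},w_{\ell+1}$ be the hill factorizations of
$\alpha u_\ell$, $v_\ell\beta$ and $\alpha w_\ell\beta$.

Whether a position is a valley depends only on its letter and its two
neighbours, and a position just before a valley is not a valley. So the
three equations hold at level $\ell+1$. A valley of $\alpha w_\ell\beta$ can
only be the last position of $\alpha$, a position of $w_\ell$, or the first
position of $\beta$. These are at most six consecutive positions, so there
are at most three valleys. Hence $|w_{\ell+1}|\le4$, and the same count
applies to $u_{\ell+1}$ and $v_{\ell+1}$.

The triples $(u_\ell,v_\ell,w_\ell)$ form an accepting run at height $L$.
Its first transition uses $\alpha=U_L$ and $\beta=V_L$, which have length at
most one.
\end{proof}

\section{A Solver for Parsed Strings}\label{sec:solver}

We must decide whether an automaton accepts a parse, and not just some
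diagram. A run sees only the contents of its pebbles. We give local
conditions under which these contents can be completed to a parse.

\subsection{Legal runs}

Call an automaton \emph{prepared} if it checks that its arguments have
length at most one and if, on a parse, it pebbles the first letter of every
nonempty $w_i^{(\ell)}$. Conjunction with an automaton that does just this
makes any automaton prepared. It does not change the set of accepted parses.

Consider a run $(q_\ell,\bar c_\ell)_{\ell\le L}$ of a prepared automaton on
an arbitrary input. Let $O_\ell$ be the set of letters occurring in
$\rho(\bar c_{\ell+1})$, or in the arguments if $\ell=L$. It contains the
pebbles of level $\ell$. We define a set $E_\ell$ of pairs of pebbles and a
set $F_\ell$ of pebbles. They record which pebbles are adjacent and which
have a left neighbour. Put $E_L=F_L=\emptyset$. For pebbles $c,c'$ of level
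$\ell<L$, and with $g,g'$ ranging over the pebbles of level $\ell+1$:
\begin{itemize}
\item $(c,c')\in E_\ell$ iff $cc'$ is a factor of some $\rho(g)$, or of some
  $\rho(g)\rho(g')$ with $(g,g')\in E_{\ell+1}$;
\item $c\in F_\ell$ iff $c$ occurs after the first position of some
  $\rho(g)$, or $c=\first\rho(g)$ for some $g\in F_{\ell+1}$.
\end{itemize}

\begin{definition}
The run is \emph{legal} if the following hold at every level $\ell$.
\begin{enumerate}[(L1)]
\item The pebbles have pairwise distinct contents. These belong to $\Gamma$
  if $\ell=0$, and are nonempty if $\ell\ge1$.
\item If $\ell\ge1$, the pebbles whose contents have one letter are ordered
  as those letters are.
\item If $\ell\ge1$, then $\rho(c)$ rises for all $c\in F_\ell$, and
  $\last\rho(c)>\first\rho(c')$ for all $(c,c')\in E_\ell$.
\item Every node of $O_\ell$ that is not a pebble has its colour in
  $M_\ell$. Here $M_0=\mu(\Gamma)$, and $M_{\ell+1}$ is the set of products
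  of two or more elements of $M_\ell$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:legal}
A prepared automaton accepts some parse, under some schedule, iff it has a
legal accepting run on some input.
\end{lemma}

\begin{proof}
Consider an accepting run on a parse. Conditions (L1) and (L2) hold by the
definition of a schedule. By downward induction, each pair in $E_\ell$ is a
factor of some $w_i^{(\ell)}$, and each member of $F_\ell$ occurs in some
$w_i^{(\ell)}$ after the first position. So (L3) follows from
Lemma~\ref{lem:fit}.

A letter that occurs in $w_i^{(\ell)}$ after the first position has its
colour in $M_\ell$. This follows by upward induction: for $\ell\ge1$ its
content has at least two letters, all of which occur in $w_i^{(\ell-1)}$
after the first position. First letters are pebbled, so (L4) holds.

Conversely, take a legal accepting run. We build a new diagram from the top
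down. Its level $\ell$ is an ordered sum
\[
 N'_\ell:\qquad N_\ell^-\ <\ O_\ell\ <\ N_\ell^+ .
\]
The set $O_\ell$ keeps its order and colours. The sets $N_\ell^\pm$ consist
of new nodes with colours in $M_\ell$, and they are empty for $\ell=L$.
Pebbles keep their contents.

Every other node $g\in N'_{\ell+1}$ has its colour in $M_{\ell+1}$, by (L4)
or by construction. Write this colour as $m_1\cdots m_r$ with $r\ge2$ and
$m_j\in M_\ell$. Give $g$ the content $g_1\cdots g_r$, where the $g_j$ are
new nodes of colours $m_j$, used for $g$ only. Place $g_1$ in $N_\ell^-$,
and place $g_2<\dots<g_r$ in $N^+_\ell$. At level $0$, label the nodes that
are not pebbles with letters of the required colours, distinct from each
other and from the labels of the pebbles. This is possible because the
alphabet is rich.

Distinct nodes of a level now have distinct contents. So we can identify
$N'_0$ with a subset of $\Gamma$ and extend its order to $\Gamma_0=\Gamma$.
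Inductively, $N'_{\ell+1}$ becomes a subset of $\Gamma_{\ell+1}$. By (L2),
its order agrees with the prescribed order on one-letter hills. Two linear
orders that agree on their intersection have a common linear extension.
Extending in this way at each level, and continuing above $L$, we obtain a
schedule.

Let $W_i^\ell$ be the $i$-th argument expanded down to level $\ell$ in the
new diagram, and put $w_i=W_i^0$. Below level $L$, each occurrence of a
pebble comes from the content of a pebble, since the other nodes have only
new nodes in their contents. Also, no content is empty. Downward induction
therefore shows that adjacent pebbles in $W_i^\ell$ form a pair in $E_\ell$,
and that a pebble occurring after the first position belongs to $F_\ell$.

Let $gg'$ be a factor of $W_i^{\ell+1}$. Then $\rho(g')$ rises, by (L3) or
by construction. Moreover $\last\rho(g)>\first\rho(g')$, as the following
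cases show.
\begin{itemize}
\item If $g$ and $g'$ are pebbles, this is (L3).
\item If $g$ is not a pebble, the left side lies in $N_\ell^+$ and the right
  side in $N_\ell^-\cup O_\ell$.
\item If only $g$ is a pebble, the left side lies in $O_\ell$ and the right
  side in $N_\ell^-$.
\end{itemize}
By Lemma~\ref{lem:fit}, $W_i^\ell=w_i^{(\ell)}$ for all $\ell\le L$. The
contents read by the run are unchanged, and so are the order and colours of
their letters. Hence the run accepts the parse of $\bar w$ at height $L$.
\end{proof}

\subsection{The decision procedure}

\begin{lemma}\label{lem:emptiness}
It is decidable whether an automaton accepts some parse under some schedule.
\end{lemma}

\begin{proof}
Make the automaton prepared. By Lemma~\ref{lem:legal} we must look for a
legal accepting run. The \emph{profile} of a configuration consists of its
state, the order and colours of its pebbles, and the sets $E_\ell,F_\ell$
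written in terms of pebble indices. There are finitely many profiles. Let
$R_\ell$ be the set of profiles that, in some diagram, can be continued from
level $\ell$ to acceptance while satisfying (L1)--(L3) at levels $\le\ell$
and (L4) at levels $<\ell$.

Membership in $R_0$ is expressed by a $\Lambda$-sentence. A profile with
state $q$ belongs to $R_{\ell+1}$ iff there are hills $\bar h$, a state $q'$
and letters $\bar c$ such that:
\begin{itemize}
\item $\bar h$ has the colours in the profile and satisfies (L1)--(L3) with
  respect to it;
\item $\delta_{qq'}(\bar h;\bar c)$ holds, and the letters of $\bar h$
  outside $\bar c$ have colours in $M_\ell$;
\item the resulting profile of $(q',\bar c)$ belongs to $R_\ell$.
\end{itemize}
Necessity is immediate. For sufficiency, take a diagram that witnesses the
last item. Discard its levels above $\ell$, and keep only the pebbles at
level $\ell$. Identify these with $\bar c$, insert the other letters of
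$\bar h$, and add a level of nodes with contents $\bar h$, ordered as in the
profile.

These conditions form an $\cH$-sentence that depends only on the profile,
$R_\ell$ and $M_\ell$. So $(R_{\ell+1},M_{\ell+1})$ is a computable function
of $(R_\ell,M_\ell)$. We list these pairs until one repeats. In the same
way, an $\cH$-sentence built from $(R_L,M_L)$ and the initial transitions
says that a legal accepting run of height $L$ exists. It remains to test
finitely many such sentences.
\end{proof}

\begin{theorem}\label{thm:solver}
For a rich coloured alphabet, satisfiability of quantifier-free formulae
modulo $\TP$ is decidable.
\end{theorem}

\begin{proof}
After naming terms and passing to disjunctive normal form, it suffices to
treat the conjunction of a string formula with literals $P_\cD(\bar y)$ and
$\neg P_\cD(\bar y)$. Let $p$ be a common multiple of the numbers that
Lemma~\ref{lem:period} gives for these automata. Form the conjunction of:
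\begin{itemize}
\item the automaton of Lemma~\ref{lem:translation} for the string formula;
\item the automaton $\cD$ or its complement, for each literal;
\item an automaton which checks on a parse that $L$ is a positive multiple
  of $p$ and that all $w_i^{(L-p)}$ have length at most one.
\end{itemize}
The last automaton counts transitions modulo $p$ and follows its arguments
for the first $p$ levels. By Lemmas~\ref{lem:period}
and~\ref{lem:translation}, the formula is satisfiable modulo $\TP$ iff this
conjunction accepts some parse. Apply Lemma~\ref{lem:emptiness}.
\end{proof}

\section{The Interpolation Algorithm for Strings}\label{sec:interpolation}

\subsection{Interpolating automata}

To separate $\cA$ from $\cB$, we would like to simulate all runs of $\cA$ at
once. This may require unboundedly many pebbles. However, suppose that many
runs differ on pairwise disjoint sets of nodes. A run of $\cB$ must miss one
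of these sets, and the contents of that set can be changed without affecting
$\cB$. The simulation may therefore treat those contents as arbitrary and
stop following them.

\begin{theorem}\label{thm:separation}
Let $\cA(\bar x,\bar y)$ and $\cB(\bar y,\bar z)$ be automata, with
$\bar x,\bar y,\bar z$ disjoint, whose conjunction accepts no input. One can
compute a deterministic automaton $\cD(\bar y)$ such that:
\begin{enumerate}[\rm(a)]
\item whenever $\cA$ accepts an input, $\cD$ accepts its restriction to
  $\bar y$;
\item the conjunction of $\cD$ and $\cB$ accepts no input.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n\ge1$ and $k\ge1$ bound the arities of the states of $\cA$ and $\cB$,
respectively.

\medskip\noindent\emph{Patterns.}
A \emph{pattern} over a coloured order $N$ is a pair $(q,\bar p)$, where $q$
is a state of $\cA$ and the length of $\bar p$ is the arity of $q$. Each
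$p_i$ is either a node of $N$ or a \emph{hole} $\Box_m$ of some colour $m$.
The nodes in $\bar p$ must be pairwise distinct. A pattern
\emph{generalizes} another if it is obtained from it by replacing zero or
more nodes with holes of the same colours.

Suppose that $\pi$ strictly generalizes $\pi'=(q,\bar p')$. The \emph{petal}
of $\pi'$ over $\pi$ is the set of pairs $(i,p'_i)$ such that $p'_i$ is a
node and position $i$ of $\pi$ is a hole. A \emph{sunflower with kernel
$\pi$} consists of $nk+1$ patterns, all strictly generalized by $\pi$, whose
petals are pairwise disjoint.

For a set $Y$ of patterns, let $Y^*$ be the least superset of $Y$ that
contains the kernel of each of its sunflowers. It is reached in $n$ rounds
of adding kernels, because a pattern first added in round $t$ has at least
$t$ holes. Let $\red(Y)$ consist of the members of $Y^*$ that have no strict
generalization in $Y^*$. Every member of $Y$ has a generalization in
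$\red(Y)$, and $\red(Y)$ contains no sunflower.

Group the patterns of $\red(Y)$ by their state, the positions of their holes
and the colours of all entries. Within a group, regard a pattern as the set
of its pairs (position, node). These sets are distinct and have equal size.
If $nk+1$ of them had the same pairwise intersections, they would form a
sunflower. Theorem~\ref{thm:sunflower} therefore gives
\[
 |\red(Y)|\ \le\ K:=a\,(2|M|)^n\,n!\,(nk)^n ,
\]
where $a$ is the number of states of $\cA$.

\medskip\noindent\emph{Templates and successors.}
A \emph{template} is a state of $\cA$ with a tuple of the corresponding
length whose entries are contents or holes. A pattern $\pi$ over $N_\ell$
gives a template $\rho(\pi)$, obtained by replacing nodes with their
contents. A \emph{filling} of a template replaces each hole with a content
of the same colour.

Let $\tau$ be a template with state $q$ whose contents are hills over
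$N_\ell$. Let $N(\tau)$ be the set of letters occurring in these hills. The
set $\suc(\tau)$ consists of all patterns obtained as follows.
\begin{enumerate}[(1)]
\item Choose a filling $\bar r$ of $\tau$ by hills over a finite extension
  of $N_\ell$.
\item Choose $(q',\bar c)$ such that $\delta_{qq'}(\bar r;\bar c)$ holds.
\item Replace each $c_i\notin N(\tau)$ with a hole of its colour.
\end{enumerate}

\medskip\noindent\emph{The automaton $\cD$.}
On an input of height $L$, let $T_{L+1}$ be the set of templates that have
the initial state of $\cA$, the given hills at the positions $\bar y$, and
holes of arbitrary colours at the positions $\bar x$. For
$\ell=L,\dots,0$ put
\[
 Y_\ell=\bigcup_{\tau\in T_{\ell+1}}\suc(\tau),\qquad
 X_\ell=\red(Y_\ell),\qquad T_\ell=\{\rho(\pi):\pi\in X_\ell\}.
\]
The input is accepted if some template in $T_0$, with state $q$ say, has a
filling by labels that satisfies $\varphi_q$.

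This describes a deterministic automaton. Its pebbles at level $\ell$ are
the at most $nK$ nodes occurring in $X_\ell$, in increasing order. Its state
is $X_\ell$ with each node replaced by its rank. All these nodes occur in
the contents just read. For a fixed state of $\cA$ and fixed holes,
membership in $Y_\ell$ is expressed by an $\cH$-formula about those
contents. The $n$ rounds of adding kernels and the removal of patterns that
have strict generalizations are first-order operations. So we can compute an
$\cH$-formula saying that a given state and tuple of pebbles describe
$X_\ell$. The final condition is a $\Lambda$-formula.

\medskip\noindent\emph{Proof of {\rm(a)}.}
Let $(q_\ell,\bar c_\ell)_{\ell\le L}$ be an accepting run of $\cA$. We show
by downward induction that $X_\ell$ contains a generalization of
$(q_\ell,\bar c_\ell)$. The contents that the run reads in its transition to
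level $\ell$ are a filling of a template in $T_{\ell+1}$ with the same
state. This holds by definition for $\ell=L$, and by the induction
hypothesis for $\ell<L$. Hence $Y_\ell$ contains a generalization of
$(q_\ell,\bar c_\ell)$, and so does $X_\ell$. At level $0$, the labels
$\rho(\bar c_0)$ give the required filling.

\medskip\noindent\emph{Proof of {\rm(b)}.}
Suppose that $\cD$ and $\cB$ both accept an input with diagram $G$. Fix the
sets $Y_\ell,X_\ell,T_\ell$ computed in $G$. Fix an accepting run
$(s_\ell,\bar d_\ell)_{\ell\le L}$ of $\cB$, and let $\bar b_\ell$ be the
contents of $\bar d_\ell$ in $G$. Let $s_{L+1}$ be the initial state of
$\cB$, and let $\bar b_{L+1}$ be its arguments. For $\ell=0,\dots,L+1$ we
construct a diagram $G_\ell$ such that:
\begin{enumerate}[(C1)]
\item each level of $G$ is a coloured suborder of the same level of
  $G_\ell$, and the nodes of $G$ at levels $\ge\ell$ have their original
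  contents;
\item in $G_\ell$, $\cB$ accepts $\bar b_\ell$ from $s_\ell$;
\item in $G_\ell$, some template in $T_\ell$ has a filling that $\cA$
  accepts from the state of the template.
\end{enumerate}
For $\ell=L+1$ this gives an input accepted by both $\cA$ and $\cB$, which
contradicts the hypothesis.

Take $G_0=G$. Given $G_\ell$ with $\ell\le L$, we modify it in two steps.
Call a pattern $\pi$ over level $\ell$ \emph{live} if, in the current
diagram, $\rho(\pi)$ has a filling that $\cA$ accepts from the state of
$\pi$. By (C1) and (C3), some $\pi\in X_\ell\subseteq Y_\ell^*$ is live.

\smallskip
\emph{Step 1: obtaining a live pattern in $Y_\ell$.} If $\pi\notin Y_\ell$,
then $\pi$ is the kernel of a sunflower in $Y^*_\ell$. At most $nk$ pairs
(position, node) have their node in $\bar d_\ell$. So the sunflower has a
member $\pi'$ whose petal mentions no node of $\bar d_\ell$. Take an
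accepted filling $\bar r$ of $\rho(\pi)$. For each pair $(i,g)$ in the
petal, overwrite the content of $g$ with $r_i$.

The nodes of $\pi'$ are distinct, so these assignments do not conflict with
each other and do not affect the nodes of $\pi$. They preserve colours, so
the result is a diagram. The levels below $\ell$ are unchanged, and $\bar r$
is now a filling of $\rho(\pi')$. By $(*)$, the pattern $\pi'$ is live and
(C2) still holds. The nodes $\bar d_\ell$ still have contents $\bar b_\ell$.
Since $\pi'$ has fewer holes than $\pi$, after at most $n$ repetitions we
have a live pattern $\pi\in Y_\ell$.

\smallskip
\emph{Step 2: moving up one level.} Choose $\tau\in T_{\ell+1}$, with state
$q$, such that $\pi\in\suc(\tau)$. Let the filling $\bar r$ and the pair
$(q',\bar c)$ witness this. The truth of $\delta_{qq'}(\bar r;\bar c)$
depends only on the hills $\bar r$ and on the order and colours of their
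letters. We may therefore rename all letters of $\bar r$ outside $N(\tau)$
to new nodes. Insert these nodes into level $\ell$, preserving their order
relative to each other and to $N(\tau)$.

The $c_i$ at the holes of $\pi$ are distinct new nodes. Give them the
contents at those positions in an accepted filling of $\rho(\pi)$. Give the
other new nodes arbitrary contents of the right colours, extending the lower
levels as needed. Call the result $G_{\ell+1}$. It satisfies (C1).

By $(*)$, $\cA$ accepts $\rho(\bar c)$ from $q'$ in $G_{\ell+1}$. Hence it
accepts $\bar r$ from $q$, which is (C3). The transition of $\cB$ from
$(s_{\ell+1},\bar b_{\ell+1})$ to $(s_\ell,\bar d_\ell)$ is still available,
because the order and colours of old nodes are unchanged. The nodes
$\bar d_\ell$ have contents $\bar b_\ell$, which are still accepted from
$s_\ell$ by $(*)$. This is (C2).
\end{proof}

\subsection{The interpolating solver}\label{subsec:isolver}

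Theorem~\ref{thm:separation} applies to arbitrary automata, including those
that it produces. We can therefore iterate it over diagrams and return to
strings only at the end.

\begin{theorem}\label{thm:tree}
For a rich coloured alphabet, every tree problem labelled by string formulae
has a computable tree interpolant modulo $\TP$ whose non-root formulae are
atoms $P_{\cD_v}(\bar y_v)$.
\end{theorem}

\begin{proof}
Translate each $A_v$ into an automaton $\cA_v$ by
Lemma~\ref{lem:translation}, with auxiliary variables private to $v$. By
part (a) of that lemma, the conjunction of all $\cA_v$ accepts no input.

We keep a list of automata whose conjunction accepts no input, starting with
the $\cA_v$. Process the non-root vertices, children before parents. At $v$,
let $\cA$ be the conjunction of $\cA_v$ and the automata $\cD_w$ of its
children. Let $\cB$ be the conjunction of the rest of the list. Apart from
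private variables, the variables of $\cA$ occur in the subtree at $v$, and
those of $\cB$ occur outside it. So their common variables are among
$\bar y_v$. After adding unused arguments, Theorem~\ref{thm:separation}
gives an automaton $\cD_v(\bar y_v)$. Replace the conjuncts of $\cA$ in the
list by $\cD_v$. By part (b) of that theorem, the conjunction of the list
still accepts no input.

Now fix a schedule and an assignment of words that satisfies $A_v$ and the
atoms $P_{\cD_w}(\bar y_w)$ for all children $w$ of $v$. Choose values for
the auxiliary variables by Lemma~\ref{lem:translation}(b). For all large
$j$, the automata $\cA_v$ and $\cD_w$ accept the parse at height $j!$. If
$v$ is not the root, then $\cD_v$ accepts it too, by
Theorem~\ref{thm:separation}(a). Hence $P_{\cD_v}(\bar y_v)$ holds. If $v$
is the root, these automata form the final list, so no such assignment
exists.
\end{proof}

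Like the theory of arrays with $\diff$, the theory $\TP$ leaves a choice
unspecified. Theorems~\ref{thm:solver} and~\ref{thm:tree} can be used in
this form. To obtain a single structure we use a standard finite forcing
construction (see~\cite{Hod85}).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:transfer} and~\ref{lem:rich} we may assume that the
alphabet is rich. Enumerate the quantifier-free formulae of $\TP$ as
$\psi_0,\psi_1,\dots$. We compute ground formulae
$\chi_0\equiv\top,\chi_1,\dots$, all satisfiable modulo $\TP$. Use
Theorem~\ref{thm:solver} to test $\chi_i\wedge\psi_i$. If it is
unsatisfiable, put $\chi_{i+1}\equiv\chi_i$. Otherwise search for words
$\bar w$ such that $\chi_i\wedge\psi_i(\bar w)$ is satisfiable, and take
this formula as $\chi_{i+1}$.

For every ground formula $\psi$, exactly one of $\psi$ and $\neg\psi$ is
entailed modulo $\TP$ by some $\chi_i$. Define $\cS^+$ by making
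$P_\cD(\bar w)$ true iff some $\chi_i$ entails it. By induction on formulae,
a ground formula is true in $\cS^+$ iff some $\chi_i$ entails it.

If $\chi_i\wedge\psi_i$ is satisfiable modulo $\TP$, the words chosen at
step $i$ satisfy $\psi_i$ in $\cS^+$. Conversely, if $\psi_i(\bar w)$ holds
in $\cS^+$, then some $\chi_j$ with $j\ge i$ entails it, so
$\chi_i\wedge\psi_i$ is satisfiable modulo $\TP$. This equivalence proves
(i). It also shows that every quantifier-free formula that is unsatisfiable
modulo $\TP$ is unsatisfiable in $\cS^+$. Hence the interpolants of
Theorem~\ref{thm:tree} are valid in $\cS^+$, which proves (ii).
\end{proof}

\subsection{An example}

Take $\Gamma=\mathbb N$ and the trivial monoid. Let $A$ be $y=u\,a\,v$,
where $a$ is a letter and only $y$ is shared. A suitable automaton $\cA(y)$
has one state, of arity one. At each level it pebbles any letter of the hill
that it reads, and at the end it checks that the label is $a$. Let $B$ be a
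string formula inconsistent with $A$, and let $k$ bound the arities of its
automaton.

Here $n=1$, so a sunflower consists of $k+1$ distinct nodes. As long as each
level of the parse of $y$ has at most $k$ distinct letters, $\cD$ follows
all of them. When more appear, it replaces them with one hole. The hole
persists to level $0$, where it can be filled with $a$. Thus $P_\cD(y)$
says:
\[
 a\text{ occurs in }y,\quad\text{or some }y^{(\ell)}
 \text{ has more than $k$ distinct letters.}
\]
The second disjunct excludes $B$ because a run for $B$ would leave a node of
that level unpebbled. The letter $a$ could then be planted below that node.

\section{Related work and Conclusions}\label{sec:related}

\subsection{Satisfiability}

Makanin~\cite{Mak77} proved word equations decidable, and
Schulz~\cite{Sch90} added regular constraints. Je\.z, Lin, Markgraf and
R\"ummer~\cite{JLMR23} treat sequences over infinite alphabets.
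Theorem~\ref{thm:solver} extends this kind of result to the new predicates,
in both polarities.

The idea of examining a solution level by level, while keeping only a
bounded part of it explicit, is that of Je\.z's
recompression~\cite{Jez16}; see also~\cite{DJP16}. There the compression
steps are chosen to suit the equation. A predicate must have one meaning in
all formulae, so we need one parse that suits all equations at once. Locally
consistent parsing comes from string algorithms~\cite{MSU97}, and cutting at
local minima is familiar from induced suffix sorting~\cite{NZC11}. We allow
blocks of unbounded length, which gives the constant bound in
Lemma~\ref{lem:translation}. The logic of these blocks is decidable by a
coding in the spirit of the weak powers of Feferman and Vaught~\cite{FV59}.

\subsection{Interpolation}

Our starting point is the programme of~\cite{BGR12}: enlarge the signature
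until interpolants exist, without losing decidability. It was continued by
Totla and Wies~\cite{TW13} for arrays and linked lists, by Ghilardi, Gianola
and Kapur~\cite{GGK21} for a maximal $\diff$, and by Raya and
Ringeissen~\cite{RR26} for richer array languages. Hoenicke and
Schindler~\cite{HS19} stress that decidability and closure under negation
are needed together, and show that the array property fragment lacks
interpolants. None of these theories has concatenation.

The closest work on strings is that of Abdulla et al.~\cite{AAC14}, who
search for interpolants given by regular constraints inside a model checker.
Abdulla, Atig, Dave and Krishna~\cite{AADK20} study whether straight-line
string constraints have separators in given classes of regular languages. In
those settings a separator need not exist. Here the target language always
contains one, although our source language has neither lengths nor
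transducers.

Replacing sunflowers by their kernels is the plucking operation of
Razborov's approximation method~\cite{Raz85}. Sunflower arguments have also
been used for register automata~\cite{YBLS26}. Theorem~\ref{thm:separation}
is similar in form to the regular separability theorem for well-structured
transition systems~\cite{CLM18}. What makes plucking sound in our setting is
that the contents of unpebbled nodes can be overwritten.

\subsection{Conclusions and future work}

Word equations with a fixed finite family of regular constraints have
computable binary, sequence and tree interpolants in a decidable
quantifier-free language over the standard strings. A model checker can
therefore interpolate every infeasible path over these constraints. It can
also decide whether any Boolean combination of the resulting predicates is
an inductive invariant.

Three questions remain. The first is whether some decidable expansion is
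closed under interpolation. Theorem~\ref{thm:separation} needs inconsistency
on all diagrams. For string formulae this follows from unsatisfiability, but
we have not shown the same for formulae with the new predicates. The second
is whether one expansion can serve all regular constraints at once; our
reduction to rich alphabets depends on the monoid $M$. The third is the
complexity of the problem. Our procedures call a decision procedure for weak
monadic logic, and we have established no elementary bound for them.

\end{document}
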